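# On the best rate of multivariate integration over ellipsoids defined by an absolute norm

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $q\ge 2$ be a fixed integer, $Q=[0,1]^q$, $0<\gamma\le1$, and $M>1$. We consider probability measures $\mu$ on $Q$ satisfying $\mu(S)\le (M\operatorname{vol}S)^\gamma$, and the translates and coordinatewise dilates of the unit ball of an absolute norm, with centers and radii in a fixed, sufficiently large, bounded range. Mhaskar proved that the measures of all these sets can be approximated by an $n$ point quasi-Monte Carlo rule with error $\mathcal O(\sqrt{\log n/n})$. We show that, for nodes in $Q$, the worst case error over all such norms and measures has order $n^{-\alpha}$ for equal weights and $n^{-\alpha^*}$ for arbitrary real weights, up to logarithmic factors, where

$$\alpha=\frac12+\min\Big\{\frac1{2q},\frac{\gamma}{q-1+2\gamma}\Big\},\qquad \alpha^*=\frac12+\min\Big\{\frac1{2q},\frac{2\gamma}{q-1}\Big\}.$$

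In particular, unequal weights improve the exponent precisely when $\gamma<1/2$. The lower bounds come from explicit norms. The upper bounds rest on a packing theorem for arbitrary convex sets, which takes the place of a bound on the VC dimension.

*MSC:* 65D30; 11K38; 41A25; 52A27

*Keywords:* Discrepancy; Absolute norms; Unbounded densities; Lower bounds; Radial basis function networks

## 1. Introduction

Let $\mu$ be a probability measure on $Q=[0,1]^q$, and $\mathscr F$ be a class of bounded Borel functions. The least error of an $n$ point quasi-Monte Carlo rule on $\mathscr F$ is

$$\mathscr E_n(\mathscr F,\mu):=\inf_{x_1,\dots,x_n\in Q}\ \sup_{f\in\mathscr F}\Big|\int f\,d\mu-\frac1n\sum_{k=1}^nf(x_k)\Big|. \tag{1.1}$$

We write $\mathscr E_n^*(\mathscr F,\mu)$ for the same quantity when the weights $1/n$ may be replaced by arbitrary real numbers.

In [11, Theorem 3.1(b)], Mhaskar estimated (1.1) for the characteristic functions of the "ellipsoids" $\{x:\|(x-y)/r\|\le1\}$. Here $\|\cdot\|$ is any absolute norm, the division is coordinatewise, and $y,r$ are bounded. His only assumption on the measure is the continuity condition

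$$\mu(S)\le (M\lambda(S))^\gamma\quad\text{for all Borel sets }S, \tag{1.2}$$

where $\lambda$ is the Lebesgue measure. For fixed parameters, the estimate is $\mathcal O(\sqrt{\log n/n})$, and $\gamma$ enters only through the constant. The purpose of this paper is to find the best exponent of $n$ that holds in this generality, for every $q\ge2$ and every $\gamma$.

The better rate $n^{-1/2-1/(2q)}\sqrt{\log n}$ is known in two situations. In the first, the measure is well behaved. For the Lebesgue measure, stratified sampling gives this rate, and Beck showed that the exponent is optimal [3,4]; extensions to metric measure spaces are given in [5]. In the second, the sets are well behaved. If the dual shatter function is $\mathcal O(m^q)$, as it is for Euclidean ellipsoids, the results of Matoušek, Welzl, and Wernisch [10] give the same rate for every measure. Arbitrary measures have also been studied for boxes [1,18]. The refinements of [11] obtained in [12,13] require a Hölder continuous kernel, and do not apply to characteristic functions.

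Neither situation covers an arbitrary norm together with an unbounded density. Indeed, Naszódi and Taschuk [14] showed that even the translates of one convex body in $\mathbb R^3$ may have infinite VC dimension.

We find that the exponent $1/2+1/(2q)$ holds for all norms and all measures satisfying (1.2) if and only if $\gamma\ge1/2$. This includes all square integrable densities. If unequal weights are allowed, the threshold drops to $\gamma=(q-1)/(4q)$. Below these thresholds the best exponents depend on $\gamma$, and they tend to $1/2$ as $\gamma\to0$. Thus, even in the plane, no exponent larger than the one in [11] is valid for all $\gamma$.

The lower bounds use a special feature of the class in [11]. Coordinatewise dilations of determinant one slide the convex hypersurface $x_1\cdots x_q=1$ along itself. Hence a pattern of small caps, cut once from the unit ball, can be moved across a fixed thin layer on which the density is large. For the upper bounds, we prove that after deleting a set of volume $v$, arbitrary convex sets obey the packing estimate for half-spaces, up to a factor $v^{-(q-1)/2}$.

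Section 2 fixes the notation. The main theorems are stated in Section 3, two applications are given in Section 4, and Section 5 contains the proofs.

## 2. Preparatory concepts

Throughout, $q\ge2$. The symbols $c,c_1,\dots$ denote positive constants depending only on $q$ and the fixed parameters in the statement under discussion, never on $n$, the norm, or the measure. The value of $c$ may change between occurrences, and $a\sim b$ means $c_1a\le b\le c_2a$. We make no claim about the growth of the constants with $q$.

### 2.1. Measures

For $M>1$ and $0<\gamma\le1$, let $\mathscr M(M,\gamma)$ be the class of probability measures on $Q$ satisfying (1.2). It contains the Lebesgue measure on $Q$. By Hölder's inequality, a measure with a density in $L^p$, $p>1$, satisfies (1.2) with $\gamma=1-1/p$ and some $M$.

### 2.2. Geometrical concepts

We denote the Euclidean norm by $|\cdot|$ and the maximum norm by $|\cdot|_\infty$. Products, exponentials, and logarithms of vectors are taken coordinatewise, and $\mathbf 1=(1,\dots,1)$.

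A norm is *absolute* if it is invariant under sign changes of the coordinates. Let $\mathscr N$ be the class of absolute norms on $\mathbb R^q$ for which the coordinate unit vectors have norm $1$. The unit ball $K$ of such a norm lies in $[-1,1]^q$. The ellipsoid with center $y$ and radii $r\in[0,\infty)^q$ is the set $y+rK$.

For a nonempty compact convex set $C$ with support function $h_C$, the signed distance to its boundary is

$$\sigma_C(x):=\max_{|\theta|=1}\big(x\cdot\theta-h_C(\theta)\big).$$

This function is convex and $1$-Lipschitz, $|\nabla\sigma_C|=1$ almost everywhere, and $C=\{\sigma_C\le0\}$. Its level sets are boundaries of convex sets. Therefore, if $C\subseteq\{|x|\le R_0\}$, the coarea formula and the monotonicity of surface area give

$$\lambda(\{|\sigma_C|\le\delta\})\le c(q,R_0)\,\delta,\qquad 0<\delta\le R_0. \tag{2.1}$$

### 2.3. Function classes

Let $\chi(S)$ be the characteristic function of $S$. As in [11], the class $\mathscr B(\|\cdot\|,R,R_1)$ consists of the constant $1$ and the functions

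$$\chi(y+rK),\qquad y\in[-R,R]^q,\quad r\in[0,R_1]^q.$$

We identify a family of sets with the class of their characteristic functions. The errors do not change on passing to the generalized convex hull of a class (cf. [11, Proposition 2.2]), so our results apply to these hulls as well.

**Definition 2.1.** A family of nonempty compact convex subsets of $\{|x|\le R_0\}$ is *polynomial*, with parameters $(R_0,A_0,s)$, if for each $\delta\in(0,1]$ it contains a $\delta$-net in the Hausdorff metric with at most $A_0\delta^{-s}$ elements.

**Example 1.** By placing $(y,r)$ on a grid, one sees that the ellipsoids in $\mathscr B(\|\cdot\|,R,R_1)$ form a polynomial family with $s=2q$. The parameters are independent of the norm in $\mathscr N$. Likewise, the images of a convex body under a bounded set of affine maps form a polynomial family.

## 3. Optimal rates of integration

In the sequel, we write $\gamma_0:=(q-1)/(4q)$, and

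$$\alpha:=\frac12+\min\Big\{\frac1{2q},\frac{\gamma}{q-1+2\gamma}\Big\},\qquad \alpha^*:=\frac12+\min\Big\{\frac1{2q},\frac{2\gamma}{q-1}\Big\}.$$

The two terms in the first minimum agree at $\gamma=1/2$, and those in the second agree at $\gamma=\gamma_0$. The logarithmic factors in our estimates are

$$\Lambda_n:=\begin{cases}\sqrt{\log n}&\text{if }\gamma\ne1/2,\\ \log n&\text{if }\gamma=1/2,\end{cases}\qquad \Lambda_n^*:=\begin{cases}\sqrt{\log n}&\text{if }\gamma\ne\gamma_0,\\ (\log n)^2&\text{if }\gamma=\gamma_0.\end{cases}$$

**Theorem 3.1.** *Let $0<\gamma\le1$, $M>1$, and $10\le R,R_1<\infty$. With suprema taken over $\|\cdot\|\in\mathscr N$ and $\mu\in\mathscr M(M,\gamma)$, we have for $n\ge2$,*

$$c_1n^{-\alpha}\le\sup\mathscr E_n(\mathscr B(\|\cdot\|,R,R_1),\mu)\le c_2n^{-\alpha}\Lambda_n, \tag{3.1}$$

$$c_1n^{-\alpha^*}\le\sup\mathscr E^*_n(\mathscr B(\|\cdot\|,R,R_1),\mu)\le c_2n^{-\alpha^*}\Lambda_n^*. \tag{3.2}$$

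We do not determine the exact powers of the logarithm.

**Example 2.** Let $q=2$ and $\gamma=1/8$. Apart from logarithms, the bound in [11] is $n^{-1/2}$. The best bound for equal weights is $n^{-3/5}$, and the best bound for unequal weights is $n^{-3/4}$.

At and above the thresholds, the lower bounds in Theorem 3.1 hold for the Euclidean norm and the Lebesgue measure. Below the thresholds, our examples depend on $n$. The next theorem removes this dependence at a logarithmic cost.

**Theorem 3.2.** *There is a norm $\|\cdot\|\in\mathscr N$, depending only on $q$, with the following property. For every $\gamma\in(0,1]$ and $M>1$, there exists $\mu\in\mathscr M(M,\gamma)$ such that for all $n\ge2$,*

$$\mathscr E_n(\mathscr B(\|\cdot\|,10,10),\mu)\ge c\,n^{-\frac12-\frac\gamma{q-1+2\gamma}}(\log n)^{-3q-5},$$

$$\mathscr E_n^*(\mathscr B(\|\cdot\|,10,10),\mu)\ge c\,n^{-\frac12-\frac{2\gamma}{q-1}}(\log n)^{-3q-5}.$$

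The upper bounds hold more generally.

**Theorem 3.3.** *Let $\mathscr C$ be a polynomial family and $\mu\in\mathscr M(M,\gamma)$. For $n\ge2$,*

$$\mathscr E_n(\mathscr C,\mu)\le cn^{-\alpha}\Lambda_n,\qquad \mathscr E_n^*(\mathscr C,\mu)\le cn^{-\alpha^*}\Lambda_n^*.$$

*The second bound is achieved with nonnegative weights whose sum is $1$.*

Thus, as far as the exponents are concerned, the ellipsoids of [11] are as difficult as any polynomial family of convex sets. The geometric fact behind Theorem 3.3 is the following.

**Theorem 3.4.** *Let $C$ be a random closed convex subset of $\mathbb R^q$ taking finitely many values, and*

$$\rho(x,x'):=\operatorname{Prob}(C\text{ contains exactly one of }x,x').$$

*For any $\varepsilon,v\in(0,1]$, there is a Borel set $Z\subseteq Q$ with $\lambda(Z)\le v$ and the following property. If $S\subseteq Q\setminus Z$ and $\rho(x,x')\ge\varepsilon$ for all distinct $x,x'\in S$, then*

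$$\#S\le c_*\,\varepsilon^{-q}v^{-(q-1)/2}, \tag{3.3}$$

*where $c_*$ depends only on $q$.*

For half-spaces, the packing bound $c\varepsilon^{-q}$ holds with no exceptional set; see Chazelle and Welzl [6], and Haussler [8] for classes of finite VC dimension. For general convex sets an exceptional set is unavoidable: the convex hull of a uniformly random subset of a finite subset of a sphere separates any two of its points with probability $1/2$.

## 4. Applications

### 4.1. Radial basis function networks

For compactly supported activation functions and probability measures on $Q$, Theorem 3.3 improves the exponent $1/2$ in [11, Theorem 4.2].

**Theorem 4.1.** *Let $\|\cdot\|\in\mathscr N$ and $\mu\in\mathscr M(M,\gamma)$. Let $\phi:[0,\infty)\to\mathbb R$ be left continuous, have total variation $1$, and vanish on $(R_1,\infty)$. For $n\ge2$, there exist $y_1,\dots,y_n\in Q$ such that*

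$$\sup_{x\in\mathbb R^q}\Big|\int\phi(\|x-y\|)\,d\mu(y)-\frac1n\sum_{k=1}^n\phi(\|x-y_k\|)\Big|\le cn^{-\alpha}\Lambda_n.$$

*With suitable centers and nonnegative weights of sum $1$, the bound is $cn^{-\alpha^*}\Lambda_n^*$.*

This theorem involves only ellipsoids whose radii are all equal. Our examples below the thresholds use unequal radii, so we do not claim that Theorem 4.1 is sharp in that range.

### 4.2. Arrangements of convex sets

Any $m$ sets divide $Q$ into at most $2^m$ *atoms*, two points being in the same atom if they belong to the same sets. For convex sets, all $2^m$ atoms can be nonempty, but few of them can be large.

**Theorem 4.2.** *For $m\ge1$ closed convex sets and $t>0$, at most $c\,m^{2q/(q+1)}t^{-(q-1)/(q+1)}$ atoms have volume at least $t$. The constant depends only on $q$.*

## 5. Proofs

We first prove Theorem 3.4. We then use it to split $\mu$ into $n$ parts, few of which are divided substantially by any one set of the family, and sample one node from each part. The lower bounds follow in Propositions 5.2 and 5.3, and the applications are proved last.

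We need two standard facts from convexity. If $W$ is a finite convex function on $\mathbb R^q$ and $\eta>0$, the approximate subdifferential

$$D_x:=\{\xi: W(y)\ge W(x)+\xi\cdot(y-x)-\eta\ \text{ for all }y\} \tag{5.1}$$

is a compact convex set with support function (cf. [15, Section 23])

$$h_{D_x}(u)=\inf_{t>0}\frac{W(x+tu)-W(x)+\eta}{t}. \tag{5.2}$$

Next, for a convex body $D$, and a convex body $A=-A$ with polar $A^\circ$,

$$\lambda(D-D)\le c\lambda(D),\qquad \lambda(A)\lambda(A^\circ)\ge c. \tag{5.3}$$

These are the inequalities of Rogers–Shephard and Mahler, with constants depending on $q$ (cf. [17, Chapter 10]).

The sets $A_x$ in the following proof are analogues, for functions, of Macbeath's regions [9]. The idea of counting such regions by pairing them with their polars appears in the work of Arya, da Fonseca, and Mount [2] on approximating one convex body. The exponent $(q-1)/2$ is the familiar one from that subject [7].

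**Proof of Theorem 3.4.** Replace $C$ by $C\cap Q$, or by $Q$ if this intersection is empty. This does not change $\rho$ on $Q$. Write $\sigma=\sigma_C$, $\sigma_+=\max(\sigma,0)$, and

$$W(x):=\mathbb E\,\sigma_+(x),\qquad \pi_\delta(x):=\operatorname{Prob}(|\sigma(x)|\le\delta).$$

The function $W$ is convex, $1$-Lipschitz, and tends to infinity with $|x|$. By (2.1),

$$\int_{\mathbb R^q}\pi_\delta\,d\lambda\le c\delta,\qquad 0<\delta\le9\sqrt q. \tag{5.4}$$

Let $\delta_0=c_1\varepsilon v$ and $Z=\{x\in Q:\pi_{\delta_0}(x)\ge\varepsilon/4\}$. If $c_1$ is small enough, (5.4) gives $\lambda(Z)\le v$. Since $|\sigma|\le\sqrt q$ on $Q$, the set $Q\setminus Z$ is covered by the sets

$$X_\delta:=\{x\in Q:\pi_\delta(x)<\varepsilon/4\le\pi_{2\delta}(x)\},\qquad \delta=2^i\delta_0<\sqrt q,\quad i\ge0.$$

It suffices to prove that every finite $\varepsilon$-separated set $S\subseteq X_\delta$ satisfies

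$$\#S\le c\,\varepsilon^{-(q+1)/2}\delta^{-(q-1)/2}, \tag{5.5}$$

because summation over $i$ then yields (3.3). Put $\eta=\varepsilon\delta/8$. For $x\in S$, define $D_x$ by (5.1), and let

$$A_x:=\{u:W(x+u)+W(x-u)-2W(x)\le\eta\}.$$

This is a convex body symmetric about the origin.

*Step 1. The sets $D_x$, $x\in S$, are pairwise disjoint.* Let $x\ne x'$ be in $S$. With probability at least $\varepsilon/2$, the numbers $\sigma(x),\sigma(x')$ are, in some order, $-a$ and $b$ with $a,b>\delta$. On this event, the convexity of $\sigma$ gives

$$\frac{\sigma_+(x)+\sigma_+(x')}2-\sigma_+\Big(\frac{x+x'}2\Big)\ge\frac b2-\frac{(b-a)_+}2=\frac{\min(a,b)}2>\frac\delta2.$$

The left side is always nonnegative. Hence

$$\frac{W(x)+W(x')}2-W\Big(\frac{x+x'}2\Big)\ge\frac{\varepsilon\delta}4>\eta.$$

If $\xi\in D_x\cap D_{x'}$, averaging the two inequalities in (5.1) at $y=(x+x')/2$ contradicts this. Since $W$ is $1$-Lipschitz, each $D_x$ lies in the Euclidean unit ball. Thus

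$$\sum_{x\in S}\lambda(D_x)\le c. \tag{5.6}$$

*Step 2. The sets $x+\frac12A_x$, $x\in S$, are pairwise disjoint.* Let $2u\in A_x$, let $\xi$ be a subgradient of $W$ at $z=x+u$, and put $\widetilde W(y)=W(y)-W(z)-\xi\cdot(y-z)\ge0$. Since $x=\frac23z+\frac13(x-2u)$ and $\widetilde W(z)=0$,

$$3\widetilde W(x)\le\widetilde W(x-2u)\le\widetilde W(x-2u)+\widetilde W(x+2u)\le2\widetilde W(x)+\eta.$$

Hence $\widetilde W(x)\le\eta$, which implies $\xi\in D_x$. The assertion now follows from Step 1.

*Step 3. These sets have small total volume.* Let $u\in A_x$. The nonnegative random variable $\sigma_+(x+u)+\sigma_+(x-u)-2\sigma_+(x)$ has mean at most $\eta$, so it exceeds $\delta$ with probability at most $\varepsilon/8$. Therefore, with probability at least $\varepsilon/8$, it is at most $\delta$ and also $|\sigma(x)|\le2\delta$. On this event,

$$\sigma(x\pm u)\le5\delta,\qquad \sigma(x+u)\ge2\sigma(x)-\sigma(x-u)\ge-9\delta.$$

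So $\pi_{9\delta}\ge\varepsilon/8$ on $x+A_x$. In view of Step 2 and (5.4),

$$\sum_{x\in S}\lambda(A_x)\le c\delta/\varepsilon. \tag{5.7}$$

*Step 4. We have $D_x-D_x\supseteq\eta A_x^\circ$.* Let $u$ be on the boundary of $A_x$, and $t,t'>0$. By convexity,

$$\frac{W(x+tu)-W(x)}t+\frac{W(x-t'u)-W(x)}{t'}$$

is nonnegative, and it is at least $\eta$ if $t,t'\ge1$. If $\min(t,t')<1$, then $\eta/t+\eta/t'\ge\eta$. Thus (5.2) gives $h_{D_x}(u)+h_{D_x}(-u)\ge\eta$, which proves the inclusion.

By Step 4 and (5.3), $\lambda(A_x)^{-1}\le c\eta^{-q}\lambda(D_x)$. The Cauchy–Schwarz inequality, (5.6), and (5.7) now give

$$(\#S)^2\le\sum_{x\in S}\lambda(A_x)\sum_{x\in S}\lambda(A_x)^{-1}\le c\,\frac\delta\varepsilon\,(\varepsilon\delta)^{-q}.$$

This is (5.5). □

The next proposition combines Theorem 3.4 with the reweighting method of Chazelle and Welzl [6] and stratified sampling.

**Proposition 5.1.** *Let $\mu\in\mathscr M(M,\gamma)$, $\mathscr Y$ be a nonempty finite family of closed convex sets, and $\ell=\log(4\#\mathscr Y)$. Let $a_1,\dots,a_n>0$ have sum $1$, and put*

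$$a=\max_ka_k,\qquad T_k=\sum_{i\le k}a_i,\qquad p_k=\min\Big\{1,\Big(\frac{a_k}{T_k}\Big)^{1/q}T_k^{-\frac{q-1}{2q\gamma}}\Big\},\qquad V=\sum_{k=1}^na_k^2p_k.$$

*Then there exist $x_1,\dots,x_n\in Q$ such that*

$$\max_{C\in\mathscr Y}\Big|\mu(C)-\sum_{k:\,x_k\in C}a_k\Big|\le c\big(\sqrt{V\ell}+a\ell\big). \tag{5.8}$$

**Proof.** We construct probability measures $\mu_n,\mu_{n-1},\dots,\mu_1$, in this order, such that $\mu=\sum a_k\mu_k$. Write $s_k(C)=\mu_k(C)(1-\mu_k(C))$.

Suppose that $\mu_i$, $i>k$, have been chosen, and that $\nu=\mu-\sum_{i>k}a_i\mu_i$ is a nonnegative measure. Its mass is $T_k$. Choose $C\in\mathscr Y$ at random, with probability proportional to

$$w_k(C):=\exp\Big(a^{-2}\sum_{i>k}a_i^2s_i(C)\Big).$$

We claim that $\mu_k$ can be chosen with

$$a_k\mu_k\le\nu,\qquad \mathbb E\,s_k(C)\le cp_k. \tag{5.9}$$

Define $v$ and $\varepsilon$ by

$$(Mv)^\gamma=T_k/2,\qquad c_*\varepsilon^{-q}v^{-(q-1)/2}=T_k/(2a_k).$$

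Then $v\le1$ and $\min(1,\varepsilon)\sim p_k$. If $\varepsilon>1$, we take $\mu_k=\nu/T_k$. Otherwise, we apply Theorem 3.4. By (1.2), $\nu(Q\setminus Z)\ge T_k/2$. The open $\rho$-balls of radius $\varepsilon$ about a maximal $\varepsilon$-separated subset of $Q\setminus Z$ cover $Q\setminus Z$, and there are at most $T_k/(2a_k)$ of them. One of these balls therefore has $\nu$-measure at least $a_k$. Let $\mu_k$ be the normalized restriction of $\nu$ to this ball. Then

$$\mathbb E\,s_k(C)=\frac12\iint\rho(x,x')\,d\mu_k(x)\,d\mu_k(x')\le\varepsilon,$$

and (5.9) follows. After the last step, the remaining measure has mass zero.

Since $e^t\le1+2t$ on $[0,1]$, (5.9) implies

$$\sum_{C\in\mathscr Y}w_{k-1}(C)\le\exp(ca^{-2}a_k^2p_k)\sum_{C\in\mathscr Y}w_k(C).$$

As $w_n\equiv1$, we obtain $w_0(C)\le\#\mathscr Y\exp(ca^{-2}V)$, and hence

$$\sum_{k=1}^na_k^2s_k(C)\le cV+a^2\ell,\qquad C\in\mathscr Y. \tag{5.10}$$

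Now draw the points $x_k$ independently, with distributions $\mu_k$. For each $C$, the difference in (5.8) is a sum of independent centered random variables bounded by $a$, and its variance is the left side of (5.10). By Bernstein's inequality, its modulus exceeds $c(\sqrt{V\ell}+a\ell)$ with probability at most $2e^{-\ell}$. A union bound over $\mathscr Y$ completes the proof. □

**Proof of Theorem 3.3.** We may assume that $n$ is large. Take a $\delta$-net of $\mathscr C$ as in Definition 2.1, with $\delta=n^{-1/\gamma}$. Let $\mathscr Y$ consist of the convex sets $\{\sigma_{C'}\le\pm\delta\}$, with $C'$ in the net. Then $\ell\le c\log n$. If $C$ is within Hausdorff distance $\delta$ of $C'$, we have $|\sigma_C-\sigma_{C'}|\le\delta$, and so

$$\{\sigma_{C'}\le-\delta\}\subseteq C\subseteq\{\sigma_{C'}\le\delta\}.$$

By (2.1) and (1.2), the $\mu$-measures of the outer and inner sets differ by at most $c/n$. Since the weights in Proposition 5.1 are positive, (5.8) extends from $\mathscr Y$ to $\mathscr C$ with an additional term $c/n$. It remains to choose the weights.

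First, let $a_k=1/n$. Then $p_k=\min\{1,(k_0/k)^\beta\}$, where

$$k_0=n^{(q-1)/(q-1+2\gamma)},\qquad \beta=\frac{q-1+2\gamma}{2q\gamma}.$$

We have $\beta>1$, $\beta=1$, or $\beta<1$ according as $\gamma<1/2$, $\gamma=1/2$, or $\gamma>1/2$. Consequently,

$$n^2V=\sum_kp_k\le c\begin{cases}k_0&\text{if }\gamma<1/2,\\ n^{1-1/q}\log n&\text{if }\gamma=1/2,\\ n^{1-1/q}&\text{if }\gamma>1/2.\end{cases}$$

This proves the first estimate.

For the second, let $J=\lceil\frac{2\gamma}{q-1}\log_2n\rceil$, so that $4^{J\gamma_0/\gamma}\sim n^{1/q}$. We list the weights in blocks numbered $J,J-1,\dots,0$, in this order. Block $j$ consists of $n_j$ equal weights, where $\sum n_j\le n$. Its total mass is $2^{-J}$ if $j=J$, and $2^{-j-1}$ otherwise.

In a block $j<J$, we have $T_k\sim2^{-j}$ and $a_k/T_k\le1/n_j$. In block $J$, we use $p_k\le1\le c\,4^{J\gamma_0/\gamma}n_J^{-1/q}$. Hence

$$V\le c\sum_{j=0}^J4^{j(\gamma_0/\gamma-1)}\,n_j^{-1-1/q}.$$

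With sufficiently small constants $\kappa,c_1>0$, we choose the block sizes as follows.

- If $\gamma>\gamma_0$, let $n_j=\lfloor c_1n2^{-\kappa j}\rfloor$. The terms decay geometrically from $j=0$, and $V\le cn^{-1-1/q}$.
- If $\gamma<\gamma_0$, let $n_j=\lfloor c_1n2^{-\kappa(J-j)}\rfloor$. The terms decay geometrically from $j=J$, and $V\le cn^{-1-4\gamma/(q-1)}$.
- If $\gamma=\gamma_0$, let $n_j=\lfloor n/(J+1)\rfloor$. Then $V\le cn^{-1-1/q}(\log n)^{2+1/q}$.

For small $\kappa$, all $n_j\ge cn^{7/8}$, so $a\ell\le cn^{-7/8}\log n$. This term is negligible because $\alpha^*\le3/4$. The second estimate now follows from (5.8). □

We turn to the lower bounds. The first is classical, at least for equal weights [3,4]. We include a short proof that covers arbitrary weights.

**Proposition 5.2.** *For the Euclidean norm and the Lebesgue measure on $Q$,*

$$\mathscr E_n^*(\mathscr B(|\cdot|,2,1),\lambda)\ge cn^{-1/2-1/(2q)}.$$

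**Proof.** Let $\tau$ be the difference between the Lebesgue measure on $Q$ and a rule with $n$ nodes in $Q$. Let $E$ be the error of this rule, and $\chi_r$ be the characteristic function of $\{|x|\le r\}$. The formula $\widehat\chi_r(\xi)=(2\pi r/|\xi|)^{q/2}J_{q/2}(r|\xi|)$ and the asymptotics of the Bessel function give

$$\int_0^1|\widehat\chi_r(\xi)|^2dr\ge c(1+|\xi|)^{-q-1}.$$

For $r\le1$, the function $\chi_r*\tau$ is bounded by $E$ and supported in $[-1,2]^q$. By Plancherel's theorem,

$$\int|\widehat\tau(\xi)|^2(1+|\xi|)^{-q-1}d\xi\le cE^2. \tag{5.11}$$

Divide $Q$ into $m^q\ge2n$ congruent cubes, with $m\sim n^{1/q}$. At least half of them have no node in their interiors. Inside each of those, place a scaled copy of a fixed smooth nonnegative bump of height $1$, and call the sum $f$. Then $\int f\,d\tau\ge c$. The Sobolev norms satisfy $\|f\|_{H^s}\le cm^s$ for $s=0$ and $s=q+1$, and hence for $s=(q+1)/2$. By (5.11),

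$$c\le\int f\,d\tau\le c_1m^{(q+1)/2}E.\qquad\square$$

The main examples are given by the next proposition. Cutting disjoint caps from a convex body is the device used by Schmidt [16] for the discrepancy with respect to all convex sets. There, the caps are chosen after the nodes are known. Here the body must be fixed in advance, and its dilations have to supply enough different patterns.

**Proposition 5.3.** *There is an integer $j_0=j_0(q)\ge2$ with the following property. Let $I$ be a nonempty set of integers $j\ge j_0$, and let $P_j$, $j\in I$, be odd primes. There is a norm $\|\cdot\|\in\mathscr N$, depending only on these data, such that for each $\gamma\in(0,1]$ and $M>1$, some $\mu\in\mathscr M(M,\gamma)$ satisfies, for every $j\in I$,*

$$\mathscr E^*_n(\mathscr B(\|\cdot\|,10,10),\mu)\ge cj^{-3q-5}P_j^{-2\gamma-(q-1)/2}\quad\text{if }P_j^{q-1}\ge2n, \tag{5.12}$$

$$\mathscr E_n(\mathscr B(\|\cdot\|,10,10),\mu)\ge cj^{-3q-5}P_j^{-2\gamma-(q-1)/2}\quad\text{if }P_j^{q-1+2\gamma}\ge c_1n. \tag{5.13}$$

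*The constants depend only on $q,\gamma,M$.*

**Proof.** In this proof only, we translate the cube and take $Q=[1,2]^q$.

*Step 1. Caps.* Let $G_0=\{w\in(0,\infty)^q:w_1\cdots w_q\ge1\}$, which is a closed convex set. For $0<h\le1$, put

$$L(h):=\Big\{w\in G_0:\sum_iw_i<q+h^2/20\Big\}.$$

If $e^y\in L(h)$, then $\sum y_i\ge0$, and so $\sum(e^{y_i}-1-y_i)<h^2/20$. The function $e^t-1-t$ is monotone on each side of $0$, and is at least $t^2/3$ on $[-1/2,1/2]$. Therefore

$$|y|_\infty<h/2,\qquad 0\le\sum_iy_i<h^2. \tag{5.14}$$

Conversely, for a small $c$, we have $e^y\in L(h)$ whenever $|y_1|,\dots,|y_{q-1}|\le ch$ and $0\le\sum y_i\le ch^2$. Thus $\lambda(L(h))\sim h^{q+1}$.

*Step 2. The norm.* For $k\in\mathbb Z^{q-1}$, write $\tilde k=(k_1,\dots,k_{q-1},-\sum k_i)$. For $j\ge j_0$, let $b_j=j^{-3}$ and $t_j=j^{-1}(1,0,\dots,0,-1)$. For $j\in I$, let $h_j=b_j/(2qP_j)$. Define $\omega_j(k)=1$ if every component of $k$ is a nonzero square modulo $P_j$, and $\omega_j(k)=0$ otherwise.

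Let $G$ be obtained from $G_0$ by removing the caps

$$e^{t_j+h_j\tilde k}L(h_j),\qquad j\in I,\quad |k|_\infty\le4q^2P_j,\quad \omega_j(k)=1. \tag{5.15}$$

Multiplication by $e^{t_j+h_j\tilde k}$ preserves $G_0$. Hence removing a cap amounts to intersecting with a closed half-space whose inner normal has positive components. It follows that $G$ is closed, convex, and stable under increasing any coordinate. Consequently,

$$K:=\big\{z\in[-1,1]^q:\ (33/4-8|z_i|)_{i=1}^q\in G\big\}$$

is compact, convex, and invariant under sign changes.

A coordinate unit vector $z$ corresponds to a point whose coordinates have product at least $33/16$. By (5.14), this product is less than $2$ on all the caps. So $K$ contains the coordinate unit vectors, and is the unit ball of a norm in $\mathscr N$. We note that $\frac{33}4\mathbf 1+8K$ coincides with $G$ on $[1/4,33/4]^q$.

*Step 3. The test sets.* Fix $j\in I$, and omit the subscript from $b,h,P,\omega$. Let $\Gamma=\{0,\dots,P-1\}^{q-1}$ and $N=P^{q-1}$. Consider the ellipsoids

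$$B(t):=e^{b\mathbf 1-t}\Big(\frac{33}4\mathbf 1+8K\Big),\qquad B_*:=B(-t_{j_0}),\qquad B_l:=B(t_j+h\tilde l),\quad l\in\Gamma.$$

If $j_0$ is large, $e^{t-b\mathbf 1}\in[0.9,1.1]^q$ for all these $t$. The centers and radii are then bounded by $10$, also after the cube is translated back. Moreover, a point $x\in Q$ belongs to $B(t)$ if and only if $e^{t-b\mathbf 1}x\in G$.

We determine which caps can affect this condition. Suppose that $x=e^y\in Q$, and that $e^{t-b\mathbf 1}x$ lies in a cap (5.15) with index $j'\in I$. By (5.14),

$$|y+t-b\mathbf 1-t_{j'}|_\infty\le cb_{j'}.$$

The components of $t$ and of $t_{j'}$ have sum zero, and those of $y$ are nonnegative. Summing the components gives $|y|_\infty\le c(b_j+b_{j'})$, and hence

$$|t-t_{j'}|_\infty\le c(b_j+b_{j'}),$$

with $c$ depending only on $q$. For large $j_0$, this is impossible if $t=-t_{j_0}$. If $t=t_j+h\tilde l$, it gives $|1/j-1/j'|\le c(j^{-3}+j'^{-3})$, which forces $j'=j$.

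Now put $L_k=e^{b\mathbf 1+h\tilde k}L(h)$ for $k\in\mathbb Z^{q-1}$. These sets have equal volumes, and (5.14) shows the following.

- They are pairwise disjoint.
- If $k\in\Gamma$, then $|\log x-b\mathbf 1|_\infty\le b/2$ on $L_k$, so $L_k\subset Q$.
- If $L_k$ meets $Q$, all components of $\tilde k$ are at least $-3qP$, so $|k|_\infty\le3q^2P$.

For $k\in\Gamma$, let $U_k$ be the union of the sets $L_{k'}\cap Q$ with $k'\equiv k\pmod P$. The $U_k$ are pairwise disjoint, and $\lambda(U_k)\le c\lambda(L_k)$.

The condition $e^{t-b\mathbf 1}x\in G_0$ is the same for all our values of $t$. For $t=t_j+h\tilde l$, the point $e^{t-b\mathbf 1}x$ lies in $e^{t_j+h(\tilde k+\tilde l)}L(h)$ exactly when $x\in L_k$. By the third property above, the bound $|k+l|_\infty\le4q^2P$ required in (5.15) is then automatic for $x\in Q$. We conclude that

$$\chi(B_*)-\chi(B_l)=\sum_{k\in\Gamma}\omega(k+l)\,\chi(U_k)\quad\text{on }Q,\qquad l\in\Gamma. \tag{5.16}$$

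*Step 4. A mean square estimate.* Since a quadratic Gauss sum has modulus $\sqrt P$, the discrete Fourier transform of the characteristic function of the nonzero squares modulo $P$ has modulus at least $(\sqrt P-1)/2\ge\sqrt P/5$ at every frequency. Hence $|\widehat\omega|^2\ge cN$ everywhere on $(\mathbb Z/P\mathbb Z)^{q-1}$. For any finite signed measure $\tau$ on $Q$, (5.16) and Parseval's identity give

$$\max_{l\in\Gamma}|\tau(B_*)-\tau(B_l)|^2\ge\frac1N\sum_{l\in\Gamma}\Big|\sum_{k\in\Gamma}\omega(k+l)\tau(U_k)\Big|^2\ge c\sum_{k\in\Gamma}\tau(U_k)^2. \tag{5.17}$$

*Step 5. The measure.* For each $j\in I$, let $Y_j=\bigcup_{k\in\Gamma}L_k$, and

$$v_j:=\lambda(Y_j)\sim Nh^{q+1}\sim j^{-3(q+1)}P_j^{-2}.$$

Put $m_j=\min(1,M^\gamma-1)\,j^{-2}v_j^\gamma$, and define the probability measure

$$\mu(S):=\Big(1-\sum_{j\in I}m_j\Big)\lambda(S\cap Q)+\sum_{j\in I}m_j\frac{\lambda(S\cap Y_j)}{v_j}.$$

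Using $\min(1,t)\le t^\gamma$ and $\sum_{j\ge2}j^{-2}<1$, we obtain

$$\mu(S)\le\lambda(S)^\gamma\Big(1+\sum_jm_jv_j^{-\gamma}\Big)\le(M\lambda(S))^\gamma.$$

Thus $\mu\in\mathscr M(M,\gamma)$.

On the sets $L_k$ belonging to the index $j$, the sum $\sum_i\log x_i$ lies in $[qj^{-3},qj^{-3}+j^{-6})$. For large $j_0$, these intervals are pairwise disjoint. So the sets $U_k$ belonging to $j$ do not meet $Y_{j'}$ for $j'\ne j$, and

$$\frac{m_j}N\le\mu(U_k)\le\frac{m_j+cv_j}N\le cP^{-(q-1+2\gamma)}. \tag{5.18}$$

*Step 6. Conclusion.* Let $\tau$ be the difference between $\mu$ and a rule with $n$ nodes in $Q$.

If $N\ge2n$, at least $N/2$ of the sets $U_k$ contain no node. For these sets, $\tau(U_k)\ge m_j/N$, whatever the weights are.

If the weights equal $1/n$ and $P^{q-1+2\gamma}\ge c_1n$ with $c_1$ large, then (5.18) gives $\mu(U_k)\le1/(2n)$. The rule assigns to $U_k$ an integer multiple of $1/n$. Hence $|\tau(U_k)|\ge\mu(U_k)\ge m_j/N$ for every $k$.

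In both cases, (5.17) shows that the error on $B_*$ or on some $B_l$ is at least

$$c\,m_jN^{-1/2}\ge cj^{-3q-5}P^{-2\gamma-(q-1)/2}.\qquad\square$$

**Proof of Theorem 3.1.** The upper bounds follow from Theorem 3.3 and Example 1, since the rules constructed there integrate constants exactly. Proposition 5.2 shows that both suprema are at least $cn^{-1/2-1/(2q)}$.

Next, we apply Proposition 5.3 with $I=\{j_0\}$. By Bertrand's postulate, the condition in (5.12) holds with an odd prime $P_{j_0}\sim n^{1/(q-1)}$. This gives the lower bound $cn^{-1/2-2\gamma/(q-1)}$ in (3.2). Similarly, the condition in (5.13) holds with an odd prime $P_{j_0}\sim n^{1/(q-1+2\gamma)}$. This gives the lower bound $cn^{-1/2-\gamma/(q-1+2\gamma)}$ in (3.1). Taking the larger of the two lower bounds in each case completes the proof. □

**Proof of Theorem 3.2.** Apply Proposition 5.3 with $I=\{j:j\ge j_0\}$, and with $P_j$ the least prime exceeding $2^j$. Given $n\ge2$, use the least $j$ for which the condition in (5.12), respectively (5.13), is satisfied. Then $j\le c\log n$, and $P_j$ has the same order of magnitude as in the preceding proof. □

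**Proof of Theorem 4.1.** There is a signed measure $\nu$ on $[0,R_1]$, of total variation $1$, such that $\phi(t)=\nu([t,\infty))$. Hence, for a finite signed measure $\tau$ on $Q$,

$$\int\phi(\|x-y\|)\,d\tau(y)=\int\tau(x+rK)\,d\nu(r).$$

If $|x|_\infty>R_1+1$, the sets $x+rK$ do not meet $Q$. The remaining sets form a polynomial family, and Theorem 3.3 applies. □

**Proof of Theorem 4.2.** Suppose that $N\ge1$ atoms have volume at least $t$. Apply Theorem 3.4 to the uniform distribution on the $m$ sets, with $\varepsilon=1/m$ and $v=Nt/2$. At least $N/2$ of these atoms meet $Q\setminus Z$, and points in different atoms have $\rho$-distance at least $1/m$. Therefore $N\le cm^q(Nt)^{-(q-1)/2}$, which is the assertion. □
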